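# The Maximum Principle for Davis-Wielandt Shells: A Curvature Criterion for Graphical Constraints on MIMO LTI Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gain bound on a stable system propagates from the imaginary axis into the right half-plane. This paper determines which frequency-independent constraints on the Davis-Wielandt (DW) shell do the same. Consider a closed forbidden region of the unit ball and stable square systems with complex coefficients. We prove that avoidance on the axis, along a homotopy from a constant, implies avoidance in the half-plane if and only if the region has no accessible sharp tip. A sharp tip is a point where the region is convex with hyperbolic principal curvatures of product greater than one. It is accessible if some shell touches the region there, from outside, and nowhere else. In particular, the sectored-disk region of mixed gain and phase uncertainty violates the principle. For a convex region that omits zero gain and is closed under increasing the gain, we also find exactly which values a compliant system can take at an interior point. They are the matrices whose shells avoid a core computed from a planar subharmonic minorant. Real rational versions are given for symmetric regions with the same scaling property.

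## I. Introduction

Frequency-domain design relies on the control that the imaginary axis exerts over the right half-plane. For gain, this is the maximum modulus principle. It turns a right half-plane zero into a performance limit [2], and its subharmonic form yields the Poisson and Bode inequalities for multi-input multi-output (MIMO) linear time-invariant (LTI) systems [3].

Gain is now one of many graphical descriptions. Zhang, Yang, Ringh, and Qiu [1] obtain the numerical range (NR), the normalized numerical range (NNR), the rotated scaled relative graphs ($\theta$-SRGs), and the signed scaled graph (SSG) as images of the DW shell, a subset of the unit ball. They describe uncertainty by an arbitrary closed region of that ball and give two robust stability tests, one on the half-plane and one on its boundary. They observe that for gain caps and positive-real half-balls, a constraint on the half-plane reduces to one on the boundary. This suggests a question. *Which regions obey a maximum principle, and how much of the constraint survives when a region does not?*

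Two elementary arguments give partial answers. One freezes the input direction and applies the scalar maximum principle. The other applies to unions of shells, and combines the argument principle with the DW separation theorem [1], [4], [5]. Neither explains Example 1 below. Recent work on particular families of regions addresses related questions: soft versus hard scaled graph containment [6], exactness of SRG tests [7], and sectored-disk uncertainty [8]. We know of no characterization for general regions.

The contributions are as follows.

- We characterize the closed regions that obey the maximum principle, in its homotopy form, by the absence of accessible sharp tips. The same condition characterizes subharmonicity of the associated logarithmic sensitivity.
- We apply the criterion to the representations in [1]. Constraints on the NR or a $\theta$-SRG always obey the principle, while constraints on the NNR or SSG need not. A polyhedral region obeys it exactly when it has no vertex in the open ball.
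- For convex regions that are scalable (Definition 1), we solve the one-point interpolation problem. The answer is a smaller convex region, the *core*, which can also replace the original one in the robust stability test.

Section II formulates the problem. Section III develops the geometry and reviews its antecedents. Section IV gives the criterion, and Section V treats the core. Section VI turns to real rational systems and robust stability, and Section VII concludes. The longer proofs are in the appendices.

*Notation.* $\mathbb C_+$ is the open right half-plane, and "the axis" is $i\mathbb R\cup\{\infty\}$. A *stable system* is a square proper rational matrix without poles in $\overline{\mathbb C}_+$. Its coefficients may be complex unless it is called real. Norms are Euclidean or spectral, and $\mathsf H$ denotes conjugate transpose. The closed unit ball of $\mathbb C\times\mathbb R$ is $\mathbf B$. Its points are $(w,v)$, with $w=a+ib$. The constant $-\infty$ counts as subharmonic.

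## II. Boundary and Pointwise Graphical Constraints

### A. Shells and obstacles

For a nonzero pair $(u,y)\in\mathbb C^n\times\mathbb C^n$, let
$$P(u,y)=\frac{\big(2u^{\mathsf H}y,\ \|y\|^2-\|u\|^2\big)}{\|u\|^2+\|y\|^2}\in\mathbf B .$$
The shell $\mathbf{DW}(\mathcal A)$ of an $n$-dimensional subspace $\mathcal A\subset\mathbb C^{2n}$ is the convex hull of $P(\mathcal A\setminus\{0\})$. The shell of a matrix $A$ is that of its graph $\mathcal G(A)$. Taking the hull is redundant unless $n=2$, where it fills in an ellipsoid. With this convention, $\mathbf{DW}(A\oplus A\oplus A)=\mathbf{DW}(A)$.

We use the following facts from [1, Sec. III]. Shells are compact and depend continuously on the subspace. Identify $\partial\mathbf B$ stereographically with $\mathbb C\cup\{\infty\}$, so that the south pole is $0$ and the north pole is $\infty$. Then a shell meets $\partial\mathbf B$ in the spectrum. It omits $\infty$ exactly when the subspace is the graph of a matrix.

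On $\mathbf B\setminus\{\infty\}$ we also use the coordinates $[z,h]\in\mathbb C\times[0,\infty)$, where
$$z=\frac{u^{\mathsf H}y}{\|u\|^2},\qquad h=\frac{\|y-zu\|}{\|u\|}.$$
The gain $\|y\|/\|u\|$ equals $\sqrt{|z|^2+h^2}$. The center of the ball is $[0,1]$.

**Definition 1.** An *obstacle* is a closed set $\mathbf Y\subseteq\mathbf B$. A matrix $A$ *clears* $\mathbf Y$ if $\mathbf{DW}(A)\cap\mathbf Y=\emptyset$. Its *clearance* is
$$\delta_{\mathbf Y}(A)=\inf\{\|E\|: A+E\text{ does not clear }\mathbf Y\}.$$
The obstacle is *scalable* if it omits the south pole and $[z,h]\in\mathbf Y$ implies $[\gamma z,\gamma h]\in\mathbf Y$ for all $\gamma\ge1$.

For an uncertainty region $\mathbf X$, the tests of [1, Sec. VI-B] ask the nominal system to clear
$$\mathbf X^{-1}=\{(\bar w,-v):(w,v)\in\mathbf X\}.$$
A requirement that a shell stay inside a relatively open region has the same form, with the complement as the obstacle.

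### B. The maximum principle

Even a scalar system can avoid a point on the axis and attain it inside, by encircling it. As in [1], we exclude this by a homotopy.

**Definition 2.** An obstacle $\mathbf Y$ *obeys the maximum principle* if the following holds for systems of every size. Let $T_\mu$, $\mu\in[0,1]$, be an $\mathcal H_\infty$-continuous family of stable systems with $T_0$ constant. If every $T_\mu$ clears $\mathbf Y$ on the axis, then $T_1$ clears $\mathbf Y$ on $\mathbb C_+$.

For a scalable obstacle one can take $T_\mu=\mu T$. The principle is then equivalent to the plain implication
$$T\text{ clears }\mathbf Y\text{ on the axis}\ \Longrightarrow\ T\text{ clears }\mathbf Y\text{ on }\mathbb C_+ \tag{1}$$
for all stable $T$. In other words, a system that passes the boundary test still passes it after damping is added by $s\mapsto s+\sigma$, $\sigma>0$.

## III. The Geometry of an Obstacle

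The hyperbolic geometry of shells goes back to Davis [9]; Lakos [10] details the $2\times2$ case. Curvature conditions for pseudoconvexity of invariant domains in complex groups, including $\mathrm{SL}_2(\mathbb C)$, are due to Fels [11]. Our borderline surfaces are the flat surfaces of hyperbolic space, which have a holomorphic representation [12]. The function $\rho_{\mathbf Y}$ of Section V is Epstein's description of a surface by horospheres [13].

The proofs also borrow three ideas from several complex variables: the boundary distance function [14], the count of negative Levi directions used in $q$-plurisubharmonicity [15], and Poletsky's disc formula [16].

### A. Scalar loop transformations

A matrix $g\in\mathrm{GL}_2(\mathbb C)$ acts on pairs, and on subspaces, by
$$(u,y)\mapsto(u',y')=(g_{11}u+g_{12}y,\ g_{21}u+g_{22}y).$$
Since $P(u,y)$ encodes the normalized Gram matrix of the pair, $g$ induces a projective automorphism of $\mathbf B$, and $\mathbf{DW}(g\mathcal A)=g\,\mathbf{DW}(\mathcal A)$. These maps act transitively on the open ball, include all rotations, and restrict to the Möbius maps of the sphere. They are isometries of the Klein metric, which is $(|dz|^2+dh^2)/h^2$ in the coordinates above [9], [10].

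A *cap* is a set $\{p\in\mathbf B:\Pi(p)\le0\}$ with $\Pi$ affine. A nonempty cap that omits $\infty$ is a Euclidean half-ball $\{|z-c|^2+h^2\le r^2\}$ with $r\ge0$. It contains $\mathbf{DW}(A)$ if and only if $\|A-cI\|\le r$. If $r>0$, it has the form
$$\mathbf H(g)=g^{-1}\{v\le0\}=\{P(u,y):\|y'\|\le\|u'\|\}.$$
A direct calculation shows that the shell of a Jordan block is a horoball:
$$J(\zeta,t)=\begin{bmatrix}\zeta&t\\0&\zeta\end{bmatrix},\qquad \mathbf{DW}(J(\zeta,t))=\{[z,h]:|z-\zeta|^2+h^2\le|t|h\}. \tag{2}$$
A Möbius map $m$ with $m(\zeta)\neq\infty$ sends $J(\zeta,t)$ to $J(m(\zeta),t\,m'(\zeta))$.

### B. Sharp tips

**Definition 3.** A point $p\in\mathbf Y$ of the open ball is a *sharp tip* if some $g$ sends $p$ to the center and, near the center,
$$g\mathbf Y\subseteq\{v\ge\tfrac12(\kappa_1a^2+\kappa_2b^2)\},\qquad \kappa_1,\kappa_2>0,\quad\kappa_1\kappa_2>1. \tag{3}$$
The tip is *accessible* if, for such a $g$, some matrix $B$ satisfies $\mathbf{DW}(B)\cap\mathbf Y=\{p\}$ and $g\,\mathbf{DW}(B)\subseteq\{v\le0\}$.

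*Remark III.1.* The Klein and Euclidean metrics agree to first order at the center. Hence, where $\mathbf Y$ is one side of a $C^2$ surface, its sharp tips are the points at which it is convex and the product of the hyperbolic principal curvatures exceeds one. By the Gauss equation, these are the convex points of positive intrinsic curvature.

The next two lemmas show, from opposite sides, why the threshold is one.

**Lemma 1.** Let $\varphi$ be a smooth real function near a point $p$ of the open ball, with $\varphi(p)=0$ and $d\varphi(p)\ne0$. Let $t\mapsto(u(t),y(t))\in\mathbb C^n\times\mathbb C^n$ be holomorphic near $0\in\mathbb C^n$. Suppose that $P(u(0),y(0))=p$ and
$$\varphi(P(u(t),y(t)))\le-c\|t\|^2$$
for some $c>0$. Then some $g$ sends $p$ to the center and sends $\{\varphi\ge0\}$ locally to
$$\{v\ge\tfrac12(\kappa_1a^2+\kappa_2b^2)+O(|w|^3)\},$$
with $\kappa_1,\kappa_2>0$ and $\kappa_1\kappa_2>1$.

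*Proof.* Transitivity and a rotation give this form with some real $\kappa_1,\kappa_2$. Along the transformed map,
$$v-\tfrac12(\kappa_1a^2+\kappa_2b^2)\le-c'\|t\|^2 \tag{4}$$
near $0$, with $c'>0$. In particular, $dv(0)=0$.

The vectors $u(0),y(0)$ are now orthogonal and of equal length. After a unitary change of basis and division by a holomorphic scalar, we may assume $u(0)=e_1$, $y(0)=e_2$, and $u_1\equiv1$.

Fix $t\neq0$, and let $\dot u,\dot y$ be the derivatives at $0$ in that direction. Put $\alpha=\dot y_1$ and $\beta=\dot u_2$. At the point $\tau t$,
$$w=\tau\alpha+\overline{\tau\beta}+O(|\tau|^2),\qquad v=\tfrac12(\|y\|^2-\|u\|^2)+O(|\tau|^3).$$
Averaging (4) over small circles $|\tau|=r$ and comparing the terms in $r^2$ gives
$$2(\|\dot y\|^2-\|\dot u\|^2)<\kappa_1|\alpha+\beta|^2+\kappa_2|\alpha-\beta|^2 .$$
The directions with $\dot u_3=\dots=\dot u_n=0$ form a subspace of dimension at least two. There $\|\dot u\|=|\beta|$ and $\|\dot y\|\ge|\alpha|$, so every nonzero direction in it satisfies
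$$\kappa_1|\alpha+\beta|^2+\kappa_2|\alpha-\beta|^2-2\,\mathrm{Re}\big((\alpha+\beta)\overline{(\alpha-\beta)}\big)>0 .$$
The linear map $t\mapsto(\alpha+\beta,\alpha-\beta)$ is therefore injective on that subspace, and hence onto $\mathbb C^2$. Thus $\begin{bmatrix}\kappa_1&-1\\-1&\kappa_2\end{bmatrix}$ is positive definite. ∎

**Lemma 2.** Suppose that (3) holds with $g=I$. Put $k_\pm=(\sqrt{\kappa_2}\pm\sqrt{\kappa_1})/2$ and
$$g_\lambda=\begin{bmatrix}1&k_-\lambda\\k_+\lambda&1\end{bmatrix}.$$
The center has an open neighborhood $\mathbf N$ such that $\mathbf H(g_\lambda)\cap\mathbf Y\cap\mathbf N=\emptyset$ for all small $\lambda\ne0$.

*Proof.* Let $\|u\|^2+\|y\|^2=1$ and $P(u,y)=(w,v)$. Expansion gives
$$\|y'\|^2-\|u'\|^2=v+\sqrt{\kappa_1}\,a\,\mathrm{Re}\lambda+\sqrt{\kappa_2}\,b\,\mathrm{Im}\lambda+\frac{|\lambda|^2}2\Big(\sqrt{\kappa_1\kappa_2}-\frac{\kappa_1+\kappa_2}2v\Big).$$
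Under (3), completing two squares shows that the first three terms sum to at least $-|\lambda|^2/2$. Choose $\mathbf N$ so that (3) holds on it and $\frac12(\kappa_1+\kappa_2)v<\sqrt{\kappa_1\kappa_2}-1$ there. The expression is then positive on $\mathbf Y\cap\mathbf N$ for $\lambda\neq0$. ∎

## IV. The Curvature Criterion and Its Implications

### A. The criterion

**Theorem IV.1 (Curvature criterion).** For any obstacle $\mathbf Y$, the following are equivalent.

1. $\mathbf Y$ obeys the maximum principle.
2. For every stable $T$ of size $n\ge3$, the function $-\log\delta_{\mathbf Y}(T(s))$ is subharmonic on the open subset of $\mathbb C_+$ where $T(s)$ clears $\mathbf Y$.
3. $\mathbf Y$ has no accessible sharp tip.

*Proof.* See Appendix A. ∎

*Remark IV.1.* If $\mathbf Y$ is the single spherical point $1$, then $1/\delta_{\mathbf Y}(T)=\|(I-T)^{-1}\|$. Statement 2 thus identifies all regions that can replace the critical point in the subharmonicity of the sensitivity [3].

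### B. Planar representations and convex obstacles

Accessibility need not be examined if there are no sharp tips, or if the obstacle is convex.

**Corollary 1.** An obstacle obeys the maximum principle if each of its points in the open ball is interior to a segment contained in the obstacle. This includes:

1. obstacles whose complement in $\mathbf B$ is convex;
2. the constraint that the NR avoid a closed subset of $\mathbb C$;
3. the constraint that a $\theta$-SRG avoid a closed subset of $\mathbb C$.

*Proof.* Projective maps preserve segments, and the set in (3) contains no segment with the center in its interior. In case 1, take the segment in a separating plane. In cases 2 and 3, the fibers of the projections in [1, Sec. IV-A] are chords of $\mathbf B$. ∎

**Corollary 2.** A convex obstacle obeys the maximum principle if and only if it has no sharp tip. In particular, an intersection of finitely many caps obeys it if and only if it has no vertex in the open ball.

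*Proof.* By convexity, (3) implies that $g\mathbf Y$ meets $\{v\le0\}$ only at the center. Take an equatorial diameter that does not end at $g(\infty)$. Its image under $g^{-1}$ is the shell of a diagonal $2\times2$ matrix, so the tip is accessible.

Near a vertex, a polyhedral obstacle is a pointed cone. After normalization it lies in $\{v\ge c|w|\}$ for some $c>0$, so the vertex is a sharp tip. Its other points in the open ball are interior to segments. ∎

Thus obstacles defined by one or two scalar quadratic constraints always obey the principle. The sectored-disk obstacle $\{v\ge0,\ |b|\le a\tan\phi\}$, $0<\phi<\pi/2$, has a vertex at the center and violates it.

**Corollary 3.** The obstacles expressing the following constraints violate the maximum principle.

1. The SSG omits a given nonreal number.
2. The matrix is nonsingular and its NNR omits a given $w_0$ with $0<|w_0|<1$.

*Proof.* By [1, Sec. IV-A], the first obstacle is a half-chord with one end in the open ball. Corollary 2 applies.

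The second is the half-ellipse $\{w=w_0\sqrt{1-v^2}\}$. Normalize at the point $(w_0,0)$. The curve becomes $b=0$, $v=ka^2/2+O(a^3)$, with $k>0$. Hence (3) holds with $\kappa_1=k/2$ and any large $\kappa_2$. The tangent chord $\{w=w_0\}$ is the shell of a diagonal matrix and shows that this tip is accessible. ∎

**Example 1.** Let $F(x)=\kappa e^x+e^{3x}$ with $\kappa>0$. Consider the constraint
$$\|Tu-(u^{\mathsf H}Tu)u\|<F(\mathrm{Re}\,u^{\mathsf H}Tu)\quad\text{for all unit vectors }u .$$
Its obstacle is $\mathbf Y=\{h\ge F(\mathrm{Re}\,z)\}\cup\{\infty\}$. This is convex, being the epigraph of $|z|^2+F(\mathrm{Re}\,z)^2$ in the projective coordinates $(z,|z|^2+h^2)$. A homotopy is always available: move $T$ to $T+LI$ with $L$ large, and then to $LI$.

Put $W=1+F'^2$. The hyperbolic principal curvatures of the boundary are $W^{-1/2}$ and $FF''W^{-3/2}+W^{-1/2}$. Their product is at most one exactly when $FF''-F'^2\le F'^4$, that is, $4\kappa\le(\kappa+3e^{2x})^4$. Therefore the constraint propagates from the axis to $\mathbb C_+$ for all stable systems **if and only if $\kappa\ge\sqrt[3]4$**.

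Neither elementary argument gives this. Freezing $u$ requires $\log F$ to be concave, whereas it is strictly convex. Also, $\mathbf Y$ contains no shell except $\{\infty\}$. Any other would belong to the inverse graph of a nonzero nilpotent matrix, and so would contain a horoball $\{h\ge c\}$.

## V. The Core of a Convex Obstacle

We now determine how much of a constraint survives. Fix $s_0\in\mathbb C_+$. Call a matrix $A$ *attainable* if some stable $T$ clears $\mathbf Y$ on the axis and satisfies $T(s_0)=A$. Automorphisms of $\mathbb C_+$ show that this does not depend on $s_0$.

Let $\mathbf Y$ be nonempty, convex, and scalable. Put $\Lambda=\mathbf Y\cap\partial\mathbf B$, which contains $\infty$, and $\Omega=\mathbb C\setminus\Lambda$. Define
$$\rho_{\mathbf Y}(\zeta)=\max_{[z,h]\in\mathbf Y}\frac{h}{|z-\zeta|^2+h^2},\qquad\zeta\in\Omega,$$
where the quotient is zero at $\infty$. By (2), $J(\zeta,t)$ clears $\mathbf Y$ exactly when $|t|\rho_{\mathbf Y}(\zeta)<1$.

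**Definition 4.** Let $\log\rho^\flat$ be the greatest subharmonic minorant of $\log\rho_{\mathbf Y}$ on $\Omega$. The *core* of $\mathbf Y$ is
$$\mathbf Y^\flat=\Lambda\cup\Big\{[z,h]:h>0,\ \frac h{|z-\zeta|^2+h^2}\le\rho^\flat(\zeta)\ \text{ for all }\zeta\in\Omega\Big\}. \tag{5}$$

**Theorem V.1 (Exact interior constraint).** Let $\mathbf Y$ be a nonempty, convex, scalable obstacle.

1. A matrix of any size is attainable if and only if it clears $\mathbf Y^\flat$.
2. $\mathbf Y^\flat$ is convex. It is the largest scalable obstacle contained in $\mathbf Y$ that has no sharp tip.
3. Every shell of a subspace that is contained in $\mathbf Y$ is contained in $\mathbf Y^\flat$.
4. $\mathbf Y$ obeys the maximum principle if and only if $\mathbf Y=\mathbf Y^\flat$, and this holds if and only if $\log\rho_{\mathbf Y}$ is subharmonic.

*Proof.* See Appendix B. ∎

*Remark V.1.* The matrices that clear $\mathbf Y$ generally form a nonconvex set. Statement 1 reduces one-point interpolation into that set, for all matrix sizes, to one planar obstacle problem for the Laplacian.

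**Example 2.** For $R>1$, let $\mathbf Y$ be the convex hull of the center and the cap of gain at least $R$. By separation, $A$ clears $\mathbf Y$ if and only if
$$\|A-cI\|<\min\{R-|c|,\sqrt{1+|c|^2}\}\quad\text{for some }c\in\mathbb C .$$
Put $r_0=(R+R^{-1})/2$ and $c_0=(R-R^{-1})/2$. The attainable matrices are those with $\|A-cI\|<r_0$ for some $|c|<c_0$.

Indeed, these form an open convex set containing every matrix that clears $\mathbf Y$, so the Poisson formula gives necessity. For sufficiency, take $T=A+(m(s)-c)I$, where the Möbius map $m$ sends $\mathbb C_+$ onto $\{|z|<c_0\}$ and $m(s_0)=c$.

The core therefore replaces the tip $[0,1]$ by a piece of the horosphere $h=r_0$. The block $J(0,t)$ clears $\mathbf Y$ exactly when $|t|<1$, but it is attainable exactly when $|t|<r_0$. The loss can be arbitrarily large.

## VI. Graphical Stability Analysis

### A. Real rational systems

Call an obstacle *symmetric* if it is invariant under $(w,v)\mapsto(\bar w,v)$.

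**Proposition 1.** Let $\mathbf Y$ be symmetric and scalable, and let $A$ be attainable. Then some real stable system clears $\mathbf Y$ on the axis and takes the value $A$ at some point of $\mathbb C_+$. If $A$ is real, that point can be any prescribed $s_0>0$.

*Proof.* See Appendix C. ∎

For such obstacles, Theorem IV.1 therefore also decides whether (1) holds for real systems.

If $\mathbf Y$ is also nonempty and convex, we obtain an exact design limitation. Suppose the achievable closed-loop maps are
$$T=T_1+\frac{s-s_0}{s+s_0}\,Q,$$
where $s_0>0$, the real stable $T_1$ is fixed, and the real stable $Q$ is free. Then some design clears $\mathbf Y$ on the axis if and only if $T_1(s_0)$ clears $\mathbf Y^\flat$.

### B. Robust stability

**Corollary 4.** Suppose $\mathbf Y=\mathbf X^{-1}$ is a nonempty, convex, scalable obstacle. Let $T$ be stable and clear $\mathbf Y^\flat$ on the axis. Then $T$ clears $\mathbf Y^\flat$ on $\mathbb C_+$. Moreover, its positive feedback loop is internally stable with every stable $\Delta$ whose shells on the axis lie in $\mathbf X$.

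*Proof.* The first claim follows from Theorems V.1-2 and IV.1. On the axis, the shell of the inverse graph of $\Delta$ lies in $\mathbf Y^\flat$ by Theorem V.1-3. It therefore misses $\mathbf{DW}(\mu T)$ for $\mu\in[0,1]$. So $\det(I-\mu\Delta T)$ never vanishes on the axis, and its winding number remains zero. ∎

Passing to the core thus makes the boundary and pointwise tests of [1] agree. It also strictly shrinks the forbidden region whenever there is a sharp tip. For sectored disks, a different cut that removes the vertex appears in [8, Thm. 1]. We do not claim that the core test is necessary for robust stability.

**Example 3.** Take uncertainty with gain at most one and phases in $[-\pi/6,\pi/6]$. Then $\mathbf Y$ is the sectored-disk obstacle with $\phi=\pi/6$. Let
$$T(s)=\frac1{10(s+1)}\begin{bmatrix}-(s+9)&9s+17\\0&-(s+9)\end{bmatrix}.$$
With $\lambda=(s-1)/(s+1)$, this is $J(\zeta,t)$ with $\zeta=-0.5+0.4\lambda$ and $t=1.3-0.4\lambda$.

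For $|\lambda|\le1$ we have $|\zeta|<1$ and $|\arg(-\zeta)|<\pi/3$. Hence $\mathrm{Re}(\bar\zeta z)\le0$ on $\mathbf Y$. At a point of $\mathbf Y$ with gain $r\ge1$,
$$\frac h{|z-\zeta|^2+h^2}\le\frac r{r^2+|\zeta|^2}\le\frac1{1+|\zeta|^2},$$
with equality at the vertex. So $T(s)$ clears $\mathbf Y$ exactly when $|t|<1+|\zeta|^2$.

On the axis, with $x=\mathrm{Re}\,\lambda$,
$$(1+|\zeta|^2)^2-|t|^2=0.1381-0.088x+0.16x^2>0 .$$
At $s=1$, however, $|t|=1.3>1.25=1+|\zeta|^2$. Thus $T$ passes the boundary test and fails the pointwise test. The more heavily damped system $T(s+1)$ fails the boundary test, although Corollary 4 certifies its robust stability.

## VII. Conclusions

A frequency-independent constraint on the DW shell obeys the maximum principle exactly when its obstacle has no accessible sharp tip. For convex scalable obstacles, the part of the constraint that survives at an interior point is exactly the core. We have not treated frequency-dependent obstacles, several interpolation points, or the attainable set of a general nonconvex obstacle.

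## Appendix A: Proof of Theorem IV.1

**2 ⇒ 1.** Replace $T_\mu$ by $T_\mu\oplus T_\mu\oplus T_\mu$, so that $n\ge3$. By compactness, the clearance on the axis is at least some $\varepsilon>0$ for all $\mu$. The set of $\mu$ for which $T_\mu$ clears $\mathbf Y$ on $\overline{\mathbb C}_+\cup\{\infty\}$ is open and contains $0$. For such $\mu$, statement 2 gives clearance at least $\varepsilon$ everywhere. Hence this set is also closed, and it contains $1$.

**1 ⇒ 3.** Suppose $g$ and $B$ exhibit an accessible sharp tip. Then $g\,\mathcal G(B)=\mathcal G(C)$ for a contraction $C$. Apply Lemma 2 to $g\mathbf Y$, and consider the subspaces
$$g_\lambda^{-1}\mathcal G(\mu C),\qquad|\lambda|\le r,\quad\mu_0\le\mu\le1 .$$
If $r$ and $1-\mu_0$ are small, their shells miss the compact set $g\mathbf Y\setminus\mathbf N$. Their images under $g^{-1}$ are then graphs of matrices $B_\mu(\lambda)$ near $B$, rational in $\lambda$.

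These shells lie in $\mathbf H(g_\lambda)$, so they miss $g\mathbf Y\cap\mathbf N$ when $\lambda\ne0$. When $\lambda=0$ and $\mu<1$, they lie in $\{v<0\}$ and again miss it. Thus $B_\mu(\lambda)$ clears $\mathbf Y$ except at $(\mu,\lambda)=(1,0)$.

Substitute $\lambda=r'(s-1)/(s+1)$. First increase $r'$ from $0$ to $r$ with $\mu=\mu_0$, and then increase $\mu$ to $1$. This homotopy violates Definition 2 at $s=1$.

**3 ⇒ 2.** Suppose that statement 2 fails. We construct an accessible sharp tip.

*Step 1: a contact inequality.* There is a closed disc, and a polynomial $k$, such that $-\log\delta_{\mathbf Y}(T)-\mathrm{Re}\,k$ is larger somewhere inside than anywhere on the rim. This persists after adding $c|s|^2$ for small $c>0$. Translate an interior maximum to the origin, and write $A(\lambda)$ for the translated system. Near $0$ we obtain
$$\log\delta_{\mathbf Y}(A(\lambda))\ge\mathrm{Re}f(\lambda)+c|\lambda|^2,$$
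where $f$ is a polynomial with $f(0)=\log\delta_0$ and $\delta_0=\delta_{\mathbf Y}(A(0))\in(0,\infty)$.

If $u\ne0$ and $P(u,y)\in\mathbf Y$, then $A+(y-Au)u^{\mathsf H}/\|u\|^2$ does not clear $\mathbf Y$. Consequently,
$$\Phi(u,y,\lambda):=\log\frac{\|y-A(\lambda)u\|}{\|u\|}-\mathrm{Re}f(\lambda)-c|\lambda|^2\ge0\quad\text{if }P(u,y)\in\mathbf Y. \tag{6}$$
Since $n\ge3$, a matrix nearest to $A(0)$ among those not clearing $\mathbf Y$ supplies a pair $(u_0,y_0)$ with
$$\|u_0\|=1,\qquad p_0:=P(u_0,y_0)\in\mathbf Y,\qquad\Phi(u_0,y_0,0)=0 .$$
Put $d=y_0-A(0)u_0$, so that $\|d\|=\delta_0$.

*Step 2: $p_0$ lies in the open ball.* Otherwise $y_0=\zeta u_0$ for some $\zeta\in\mathbb C$, and $P(u,\zeta u)=p_0$ for every $u\ne0$. The matrix $\zeta I-A(\lambda)$ is invertible because $A(\lambda)$ clears $\mathbf Y$. Insert $u(\lambda)=(\zeta I-A(\lambda))^{-1}d$ and $y=\zeta u(\lambda)$ in (6). Then
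$$\log\|u(\lambda)\|+\mathrm{Re}f(\lambda)+c|\lambda|^2$$
has a local maximum at $0$. This is impossible, since the function is strictly subharmonic.

*Step 3: descent to the ball.* By Step 2, $P$ is a submersion at $(u_0,y_0)$, because varying $y$ changes $z$ and $h$ independently. Choose smooth local coordinates $(p,\eta)$ on the space of pairs, with $p=P(u,y)$ and $\eta(u_0,y_0)=0$. For $\varepsilon>0$, put
$$\Phi_\varepsilon=\Phi+\varepsilon(\|\eta\|^2+|\lambda|^2).$$
By (6), $\Phi(p_0,\cdot,\cdot)$ has a local minimum at $(0,0)$. So $\Phi_\varepsilon$ has a positive definite Hessian in $(\eta,\lambda)$ there. By the implicit function theorem, the minimum over a fixed small ball,
$$\varphi(p)=\min_{\eta,\lambda}\Phi_\varepsilon(p,\eta,\lambda),$$
is smooth near $p_0$. Locally it satisfies
$$\varphi(p_0)=0,\qquad\varphi\ge0\ \text{ on }\mathbf Y,\qquad\varphi(P(u,y))\le\Phi_\varepsilon(u,y,\lambda).$$
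The last inequality is an equality at $(u_0,y_0,0)$, so the differentials of its two sides agree there. The derivative of $\Phi$ with respect to $y$ is nonzero. Hence $d\varphi(p_0)\ne0$.

*Step 4: the tip is sharp.* Put
$$B(\lambda)=A(\lambda)+e^{f(\lambda)-f(0)}d\,u_0^{\mathsf H}.$$
For $t=(\xi,\lambda)\in u_0^\perp\times\mathbb C\cong\mathbb C^n$, let $u(t)=u_0+\xi$ and $y(t)=B(\lambda)u(t)$. Then
$$\Phi(u(t),y(t),\lambda)=-\tfrac12\log(1+\|\xi\|^2)-c|\lambda|^2 .$$
Along this map $\eta=O(\|t\|)$, with a constant independent of $\varepsilon$. For sufficiently small $\varepsilon$, it follows that
$$\varphi(P(u(t),y(t)))\le-c'\|t\|^2 \tag{7}$$
near $0$, with $c'>0$. Lemma 1 provides a transformation $g$. After a slight decrease of $\kappa_1$ and $\kappa_2$, inclusion (3) holds.

*Step 5: the tip is accessible.* Let $B=B(0)$. If $P(u,Bu)\in\mathbf Y$, then (6) at $\lambda=0$ gives $|u_0^{\mathsf H}u|\ge\|u\|$. So $u$ is a multiple of $u_0$, and $\mathbf{DW}(B)\cap\mathbf Y=\{p_0\}$.

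By compactness, the points of $\mathbf{DW}(B)$ near $p_0$ come from vectors $u_0+\xi$ with $\xi$ small. They lie in $\{\varphi\le0\}$ by (7). Thus the convex set $g\,\mathbf{DW}(B)$ contains the center and locally satisfies $v\le O(|w|^2)$. Considering segments from the center shows that it lies in $\{v\le0\}$. ∎

## Appendix B: Proof of Theorem V.1

An *analytic disc* is a map holomorphic near $\{|\lambda|\le1\}$. We use Poletsky's theorem [16]. If $\sigma$ is upper semicontinuous on an open set $\mathcal U\subset\mathbb C^m$, with values in $[-\infty,\infty)$, then
$$\hat\sigma(g)=\inf\Big\{\frac1{2\pi}\int_0^{2\pi}\sigma(f(e^{i\theta}))\,d\theta:\ f\text{ is an analytic disc in }\mathcal U,\ f(0)=g\Big\}$$
is its greatest plurisubharmonic minorant, possibly $-\infty$.

Call a compact set $\mathbf K\subseteq\mathbf B$ *movable* if some analytic disc $G$ in $\mathrm{GL}_2(\mathbb C)$ has $G(0)=I$ and
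$$G(\lambda)\mathbf K\cap\mathbf Y=\emptyset\quad(|\lambda|=1),\qquad G(\lambda)\mathbf K\cap\Lambda=\emptyset\quad(|\lambda|\le1).$$
Compact subsets and small compact neighborhoods of movable sets are movable.

Let $\mathbf Z$ be the complement of the union of all movable caps. If $\{\Pi\le0\}$ is movable, so is $\{\Pi\le\varepsilon\}$ for small $\varepsilon>0$. Hence $\mathbf Z$ is the intersection of the sets $\{\Pi\ge0\}$ over the movable caps, and it is closed and convex. Movable sets miss $\Lambda$, and caps missing $\mathbf Y$ are movable, so $\Lambda\subseteq\mathbf Z\subseteq\mathbf Y$. We prove the assertions for $\mathbf Z$ and then show that $\mathbf Z=\mathbf Y^\flat$.

*Step 1: a test for movability.* Let $\mathcal U=\{g\in\mathrm{GL}_2(\mathbb C):g^{-1}(0)\notin\Lambda\}$, where $0$ is the south pole. For $g\in\mathcal U$, put
$$\sigma(g)=\log\max_{P(u,y)\in\mathbf Y}\frac{\|u'\|}{\|y'\|}.$$
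The denominator vanishes only at the spherical point $g^{-1}(0)$. So $\sigma$ is continuous into $[-\infty,\infty)$. Also, $\mathbf H(g)$ misses $\mathbf Y$ exactly when $\sigma(g)<0$. We claim that
$$\mathbf H(g)\text{ is movable}\iff g\in\mathcal U\text{ and }\hat\sigma(g)<0 . \tag{8}$$

If $G$ moves $\mathbf H(g)$, then $f=gG^{-1}$ satisfies $\mathbf H(f(\lambda))=G(\lambda)\mathbf H(g)$. Thus $f$ is a disc in $\mathcal U$ with $\sigma\circ f<0$ on the circle.

Conversely, take a disc $f$ in $\mathcal U$ with $f(0)=g$ and with $\sigma\circ f$ of negative mean. Approximation from above gives a polynomial $k$ with $k(0)=0$ and $\mathrm{Re}\,k>\sigma\circ f$ on the circle. Multiply the first row of $f$ by $e^{-k}$. The new disc $\tilde f$ has center $g$ and satisfies $\sigma\circ\tilde f<0$ on the circle. Represent a point of $\Lambda$ by a scalar pair. The quotient $u'/y'$ is holomorphic in $\lambda$, and it has modulus less than one on the circle, hence on the disc. So every $\mathbf H(\tilde f(\lambda))$ misses $\Lambda$, and $G=\tilde f^{-1}g$ moves $\mathbf H(g)$.

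*Step 2: convex combinations.* Let $\mathbf K_j=\{\Pi_j\le0\}$, $j=1,2$, be movable. We claim that $\mathbf K=\{t\Pi_1+(1-t)\Pi_2\le0\}$ is movable for $0<t<1$.

We have $\mathbf K\subseteq\mathbf K_1\cup\mathbf K_2$, and each of the three sets is a half-ball, a point, or empty. Suppose the boundary circles of $\mathbf K_1$ and $\mathbf K_2$ on the sphere do not cross. Then these caps are nested or share at most one point. So $\mathbf K$ lies in one of them and is movable.

If the circles cross, choose $g_*$ sending the crossing points to $0$ and $\infty$. After relabeling,
$$g_*\mathbf K_j=\{\mathrm{Re}(e^{-i\theta_j}w)\ge0\},\qquad0<\theta_2-\theta_1<\pi,$$
and $g_*\mathbf K$ has the same form with an intermediate angle. On the strip $\theta_1\le\mathrm{Im}\,\tau\le\theta_2$, put
$$g(\tau)=\begin{bmatrix}e^\tau&1\\-e^\tau&1\end{bmatrix}g_*,\qquad\text{so that}\quad g_*\mathbf H(g(\tau))=\{\mathrm{Re}(e^{-i\,\mathrm{Im}\tau}w)\ge0\}.$$
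The point $e^\tau$ ranges over a sector. The closure of that sector on the sphere lies in $g_*(\mathbf K_1\cup\mathbf K_2)$, so it misses $g_*\Lambda$. Hence $g(\tau)\in\mathcal U$, and compactness gives an upper bound on the strip for
$$\sigma(g(\tau))=\log\max_{P(u,y)\in g_*\mathbf Y}\frac{\|y+e^\tau u\|}{\|y-e^\tau u\|}.$$
Thus $\hat\sigma(g(\tau))$ is subharmonic and bounded above. By (8), it is negative on both edges. The Phragmén-Lindelöf principle makes it nonpositive inside. If it vanished at an interior point, it would vanish on the open strip, contradicting upper semicontinuity at the edges. So it is negative, and (8) proves the claim.

*Step 3: every compact convex set $\mathbf K$ missing $\mathbf Z$ is movable.* Finitely many sets $\{\Pi_j<0\}$, with $\{\Pi_j\le0\}$ movable, cover $\mathbf K$. By the minimax theorem, some convex combination of the $\Pi_j$ is negative on $\mathbf K$. Its cap is movable by Step 2 and induction.

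*Step 4: $\mathbf Z$ is scalable and has no sharp tip.* Let $D=\mathrm{diag}(1,\mu)$ with $0<\mu\le1$. It maps the complements of $\mathbf Y$ and of $\Lambda$ into themselves. So if $G$ moves $\mathbf K$, then $DGD^{-1}$ moves $D\mathbf K$. This proves scalability.

Suppose $g$ exhibits a sharp tip $p$ of $\mathbf Z$. By convexity, $\mathbf H(g)\cap\mathbf Z=\{p\}$. In particular, $\mathbf H(g)$ misses $\Lambda$, so $g_\lambda g\in\mathcal U$ for small $\lambda$. By Lemma 2 and compactness, $\mathbf H(g_\lambda g)$ misses $\mathbf Z$ for small $\lambda\ne0$. Step 3 and (8) give $\hat\sigma(g_\lambda g)<0$ on a small circle, and hence $\hat\sigma(g)<0$. Then $\mathbf H(g)$ is movable, which contradicts $p\in\mathbf Z$.

*Step 5: statements 1–3 for $\mathbf Z$.* By Step 4 and Theorem IV.1, implication (1) holds for $\mathbf Z$. So every attainable matrix clears $\mathbf Z$.

Conversely, suppose $A$ clears $\mathbf Z$, and let $G$ move its shell. The shell of $G(\lambda)\mathcal G(A)$ omits $\infty$. So this subspace is the graph of a holomorphic matrix $T(\lambda)$, which has $T(0)=A$ and clears $\mathbf Y$ on the circle. A Taylor polynomial of high degree has the same properties. Substituting $\lambda=(s-s_0)/(s+\bar s_0)$ shows that $A$ is attainable.

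Next, let $\mathbf Y'\subseteq\mathbf Y$ be a scalable obstacle without sharp tips, and let $p\notin\mathbf Z$. Write $p=P(u,y)$ with $\|u\|=1$. The point lies in a half-ball, centered at some $c$, that misses $\mathbf Z$. The shell of $A=cI+(y-cu)u^{\mathsf H}$ contains $p$ and lies in that half-ball. Hence $A$ is attainable, and it clears $\mathbf Y'$ by Theorem IV.1. So $p\notin\mathbf Y'$, which proves maximality.

Finally, let the subspace spanned by the columns of $\begin{bmatrix}U\\V\end{bmatrix}$ have its shell in $\mathbf Y$, where $U,V$ are square. For $g\in\mathcal U$, the matrix $g_{21}U+g_{22}V$ is invertible. The function
$$\log\|(g_{11}U+g_{12}V)(g_{21}U+g_{22}V)^{-1}\|$$
is plurisubharmonic and at most $\sigma$, so it is at most $\hat\sigma$. By (8), the shell misses every movable cap $\mathbf H(g)$. Every nonempty movable cap lies in one of this form, so the shell lies in $\mathbf Z$.

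*Step 6: identification of the core.* The function $\rho_{\mathbf Z}$ is continuous on $\Omega$ and at most $\rho_{\mathbf Y}$. Suppose $\log\rho_{\mathbf Z}<\mathrm{Re}\,k$ on the rim of a closed disc in $\Omega$, where $k$ is a polynomial. Then $J(\zeta,e^{-k(\zeta)})$ clears $\mathbf Z$ on the rim, with a positive margin. For each interior point, approximate this function by a polynomial with the same value at that point. Implication (1) for $\mathbf Z$ then gives $\log\rho_{\mathbf Z}<\mathrm{Re}\,k$ inside. Hence $\log\rho_{\mathbf Z}$ is subharmonic.

Now let $\psi\le\log\rho_{\mathbf Y}$ be subharmonic on $\Omega$. Take $t\neq0$ with $|t|\rho_{\mathbf Z}(\zeta)<1$. By Step 3, some $G$ moves the shell of $J(\zeta,t)$. It produces blocks $J(\zeta(\lambda),t(\lambda))$ with holomorphic entries and $\zeta(\lambda)\in\Omega$. The subharmonic function $\log|t(\lambda)|+\psi(\zeta(\lambda))$ is negative on the circle, hence at $0$. Letting $|t|$ increase gives $\psi(\zeta)\le\log\rho_{\mathbf Z}(\zeta)$. Therefore $\rho_{\mathbf Z}=\rho^\flat$.

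It remains to recover $\mathbf Z$ from $\rho_{\mathbf Z}$. Clearly $\mathbf Z$ lies in the set (5), and both meet the sphere in $\Lambda$. A point $[z,h]\notin\mathbf Z$ with $h>0$ lies in a cap $\mathbf H(g)$ missing $\mathbf Z$. The transformations preserving $\{v\le0\}$ can bring any point of the open ball to the polar diameter. The lower half of that diameter lies in $\mathbf{DW}(J(0,1))\subseteq\{v\le0\}$. So $[z,h]$ lies in a horoball $\mathbf{DW}(J(\zeta,t))\subseteq\mathbf H(g)$. This gives
$$\rho_{\mathbf Z}(\zeta)<\frac1{|t|}\le\frac h{|z-\zeta|^2+h^2},$$
and hence $\mathbf Z=\mathbf Y^\flat$.

The same argument recovers $\mathbf Y$ from $\rho_{\mathbf Y}$. Thus $\mathbf Y=\mathbf Y^\flat$ exactly when $\rho_{\mathbf Y}=\rho^\flat$. Together with statement 2 and Corollary 2, this proves statement 4. ∎

## Appendix C: Proof of Proposition 1

Let $T$ attain $A$. By approximation, we may take
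$$T=A+\sum_{j=1}^dT_j\lambda^j,\qquad\lambda=\frac{s-1}{s+1}.$$
Let $\mathcal C$ consist of the values of $T$ on the axis, their entrywise conjugates, and the multiples of these by $\mu\in[0,1]$. This set is compact, and its members clear $\mathbf Y$. So all matrices within some distance $4\varepsilon$ of $\mathcal C$ clear $\mathbf Y$.

*General $A$.* Put $F(s)=(2/(1+s))^\eta\,T(s)$. The scalar factor has modulus at most $2^\eta$ and argument at most $\eta\pi/2$ in absolute value. For small $\eta>0$, the values of $F$ on the axis are therefore within $\varepsilon$ of $\mathcal C$. Also, $F(1)=A$ and $F(\infty)=0$. Replace $F$ by a stable system within $\varepsilon$ of it that has the same two values.

For $L>0$ and a matrix $E$, put $F_E(s)=F(s)+2E/(1+s)$ and
$$S(s)=F_E(s-iL)+\overline{F_E(\bar s-iL)}.$$
This system is real and stable. The equation $S(1+iL)=A$ reads
$$E+\frac{\bar E}{1+iL}=-\overline{F(1-2iL)}.$$
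It has a solution $E$, which tends to zero as $L\to\infty$. At each point of the axis, one of the two terms of $S$ is evaluated at a point of modulus at least $L$, and so is uniformly small. Hence $S$ clears $\mathbf Y$ on the axis for large $L$.

*Real $A$.* Rescaling $s$ reduces the claim to $s_0=1$. Put $m(\lambda)=(1-\lambda^2)^\eta$. As above, $mT$ is within $\varepsilon$ of $\mathcal C$ on the circle for small $\eta$.

Choose a continuous $\chi:[0,\pi]\to[0,1]$ that vanishes at both ends and equals one wherever $|m(e^{i\theta})|\,\|T\|_\infty\ge\varepsilon$. Extend $\chi(\theta)^jT_j$ to $[-\pi,0]$ by conjugate symmetry. Its Fejér means are Laurent polynomials $B_j(\lambda)$ with real coefficients. For $N$ greater than their degrees, set
$$S(\lambda)=m(\lambda)\Big(A+\sum_{j=1}^dB_j(\lambda)\lambda^{jN}\Big).$$
This function is continuous on the closed disc and holomorphic inside. It has real Taylor coefficients, and $S(0)=A$.

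If the Fejér means are accurate enough, then for $\theta\in[0,\pi]$ the value $S(e^{i\theta})$ is within $\varepsilon$ of
$$m(e^{i\theta})\Big(A+\sum_{j=1}^dT_j\big(\chi(\theta)e^{iN\theta}\big)^j\Big).$$
The latter is within $\varepsilon$ of $\mathcal C$ where $\chi=1$, and within $\varepsilon$ of $0\in\mathcal C$ elsewhere. Symmetry covers the lower half of the circle. A sufficiently accurate Fejér mean of $S$ is the required real system. ∎
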